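\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\vct}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Len}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Recognition Theorem for\\ Positive Affine Transforms of Rank-1 Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Heyman's theorem on bimatrix games that a positive affine transformation turns into rank-1 games. For an $m\times n$ game, $\bigO(mn)$ arithmetic operations and comparisons and at most one square root suffice to decide whether such a transformation exists, and to compute the rank-1 game if it does. The proof consists of one four-term identity and at most three runs of an elementary rank test. It needs neither the Wedderburn rank reduction formula nor the factorization of a matrix pencil. For rational payoffs the computation is exact, and every accepted game can be solved in polynomial time, even when the transformation has to be irrational.
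\end{abstract}

\section{Introduction}\label{sec:intro}
Every finite game has a Nash equilibrium (NE) in mixed strategies \cite{nash}, but finding one is PPAD-complete already for two players \cite{dgp,cdt}. This motivates the search for tractable classes of bimatrix games. One source of such classes is the \textit{rank} of a game, which is the rank of the sum of its two payoff matrices \cite{kt}. Games of rank $0$ are zero-sum and reduce to linear programming. Games of rank $1$ can also be solved in polynomial time \cite{agms,agmss}.

The rank depends on how the payoffs are written down. We may multiply a player's payoffs by a positive number, or add to them a function of the opponent's action, and the equilibria stay the same. Such a \textit{positive affine transformation} (PAT) can give a rank-1 game a large rank. Heyman \cite{heyman} showed that the games obtained in this way can be recognized, and brought back to rank $1$, with a linear number of arithmetic operations and one square root. We give a simpler proof of that theorem.

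\subsection{Prior Work}\label{subsec:prior}
Moulin and Vial \cite{mv} characterized the PATs of zero-sum games. Kontogiannis and Spirakis \cite{ks} studied the cost of recognizing them, and Heyman and Gupta \cite{hg0} gave a linear time test. That test already uses the fact that terms depending on only one player's action vanish when they are multiplied on both sides by vectors whose entries sum to zero. The four-term differences that we use are also familiar from the cycle conditions for potential games \cite{ms} and for zero-sum equivalent games \cite{hrb}.

The closest work is \cite{heyman}, whose main results are a characterization (Proposition~2 and Theorem~4), a construction (Theorems~7 and~12), and a time bound (Theorem~13). The proof has two stages. First, the Wedderburn rank reduction formula removes the additive terms of the PAT. This requires tracking whether the all ones vectors lie in certain row and column spaces, and it leads to four cases, each with its own matrix pencil. Second, each pencil is factored around a pivot that depends on an unknown weight. The zero of the pivot is treated separately, and a quadratic equation for the weight is found by searching a matrix of rational functions.

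Heyman and Gupta \cite{hg} minimize the rank over all PATs of a game, and they also treat rank-1 pencils. They use a double centering map that is closely related to our four-term difference. Their rank reduction still goes through the Wedderburn formula and its cases, and for general rank they use the Thompson--Weil canonical form of a pencil. Recently, Pollatos and Kontogiannis \cite{pk} defined an intrinsic rank for Colonel Blotto games by removing player-separable terms from the payoff sum.

\subsection{Our Contribution}\label{subsec:contribution}
We keep four things from \cite{heyman}: the reduced payoff matrices, the formula for the output game, the first trial of the weight $1$, and the plan of solving a single quadratic equation. We replace each stage of the proof with one observation.
\begin{enumerate}
\item A four-term difference cancels the additive terms and sends a product $r_ic_j$ to the product $(r_i-r_1)(c_j-c_1)$. No condition on row or column spaces is involved, so one pencil serves for all games.
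\item If the weight $1$ fails, the rank test returns a nonzero $2\times2$ minor. That same minor, as a function of the weight, is the quadratic that we need. We therefore only factor matrices of numbers, and no pivot depends on an unknown.
\end{enumerate}
The resulting proof, in Section~\ref{sec:proof}, is self-contained and makes no nondegeneracy assumption. In Section~\ref{sec:alg} we obtain the time bound of \cite{heyman} for rational games, in the cost model of that paper. We also cover rational games that need an irrational weight, which Algorithm~1 of \cite{heyman} rejects. As in \cite{heyman}, the only equivalence that we decide is equivalence through a PAT.

\subsection{Notation}\label{subsec:notation}
Bold letters denote column vectors, and $\vct{1}_n$ is the all ones vector in $\R^n$. We write $\Delta_n$ for the set of probability vectors in $\R^n$. A matrix $X$ has entries $x_{i,j}$, rows $X_{(i)}$, and columns $X^{(j)}$. An \textit{operation} is an addition, subtraction, multiplication, division, or comparison of two numbers.

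\section{Preliminaries}\label{sec:prelim}
A bimatrix game $(m,n,A,B)$ is given by payoff matrices $A,B\in\R^{m\times n}$, and its rank is $\rank(A+B)$. A pair $(\vct{p}^*,\vct{q}^*)\in\Delta_m\times\Delta_n$ is an NE if $\vct{p}^*$ maximizes $\vct{p}^\T A\vct{q}^*$ over $\Delta_m$ and $\vct{q}^*$ maximizes $\vct{p}^{*\T}B\vct{q}$ over $\Delta_n$.

\begin{definition}\label{def:pat}
The games $(m,n,\tilde A,\tilde B)$ and $(m,n,A,B)$ are \emph{PAT-equivalent} if there are $\alpha_1,\alpha_2\in\R_{>0}$, $\vct{u}\in\R^n$, and $\vct{v}\in\R^m$ with
\begin{equation}\label{eq:pat}
\tilde A=\alpha_1A+\vct{1}_m\vct{u}^\T,\qquad \tilde B=\alpha_2B+\vct{v}\vct{1}_n^\T.
\end{equation}
\end{definition}

Inverses and compositions of the maps \eqref{eq:pat} have the same form, so this is an equivalence relation. The following standard lemma says that PAT-equivalent games are strategically equivalent. Its proof is in Appendix~\ref{app:aux}.

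\begin{lemma}\label{lem:pat}
PAT-equivalent games have the same Nash equilibria.
\end{lemma}

\section{Problem Formulation and Main Results}\label{sec:main}
We are given a game $(m,n,\tilde A,\tilde B)$, and we must either find a PAT-equivalent rank-1 game or report that there is none. For $X\in\R^{m\times n}$, define the matrix $\delta(X)\in\R^{m\times n}$ of four-term differences by
\[
\delta(X)_{i,j}=x_{i,j}-x_{1,j}-x_{i,1}+x_{1,1}.
\]
The map $\delta$ is linear. Put $\bar A=\delta(\tilde A)$ and $\bar B=\delta(\tilde B)$, and for a \textit{weight} $\gamma\in\R$ put
\[
\tilde C(\gamma)=\tilde A+\gamma\tilde B,\qquad
\bar C(\gamma)=\delta\big(\tilde C(\gamma)\big)=\bar A+\gamma\bar B.
\]
We call $\gamma$ \textit{admissible} if $\gamma>0$ and $\rank\bar C(\gamma)\le1$.

\begin{theorem}\label{thm:main}
For every real bimatrix game $(m,n,\tilde A,\tilde B)$, the following are equivalent.
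\begin{enumerate}[label=\textup{(\alph*)}]
\item The game is PAT-equivalent to a rank-1 game.
\item $\tilde C(\gamma)=\vct{1}_m\vct{u}^\T+\vct{v}\vct{1}_n^\T+\vct{r}\vct{c}^\T$ for some $\gamma>0$, $\vct{u},\vct{c}\in\R^n$, and $\vct{v},\vct{r}\in\R^m$.
\item There is an admissible weight.
\end{enumerate}
With $\bigO(mn)$ operations and at most one square root, one can decide whether these conditions hold and, if they do, compute a PAT-equivalent rank-1 game $(m,n,\hat A,-\hat A+\hat{\vct{r}}\hat{\vct{c}}^\T)$.
\end{theorem}

\section{Proof of the Main Result}\label{sec:proof}
We first prove the equivalence, and then show how to find an admissible weight.

\subsection{Reducing the Rank of a Game via Four-Term Differences}\label{subsec:reduce}
\noindent\textbf{(a) implies (b).} Suppose that \eqref{eq:pat} holds with $\rank(A+B)=1$, and let $\gamma=\alpha_1/\alpha_2$. Then $\tilde C(\gamma)=\vct{1}_m\vct{u}^\T+\gamma\vct{v}\vct{1}_n^\T+\alpha_1(A+B)$, which has the required form.

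\medskip
\noindent\textbf{(b) implies (c).} In the four-term difference of $u_j+v_i+r_ic_j$, the entries of $\vct{u}$ and $\vct{v}$ cancel. This leaves
\begin{equation}\label{eq:identity}
\bar c_{i,j}(\gamma)=r_ic_j-r_1c_j-r_ic_1+r_1c_1=(r_i-r_1)(c_j-c_1),
\end{equation}
so $\gamma$ is admissible.

\medskip
\noindent\textbf{(c) implies (a).} For an admissible $\gamma$, define $\hat A$ and $\hat B$ by
\begin{equation}\label{eq:output}
\hat a_{i,j}=\tilde a_{i,j}-\tilde c_{1,j}(\gamma),\qquad
\hat b_{i,j}=\gamma\tilde b_{i,j}-\tilde c_{i,1}(\gamma)+\tilde c_{1,1}(\gamma).
\end{equation}
This is a PAT of the given game, and $\hat A+\hat B=\bar C(\gamma)$ has rank at most $1$. If this sum is zero, add $1$ to every entry of $\hat A$, a further PAT that makes the sum $\vct{1}_m\vct{1}_n^\T$. We obtain a PAT-equivalent game of rank exactly $1$, which we denote by $G(\gamma)$.

\subsection{A Rank-1 Test}\label{subsec:test}
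For row indices $i,s$ and column indices $j,t$, we call $x_{i,j}x_{s,t}-x_{s,j}x_{i,t}$ the \textit{minor} of $X$ at $(i,j,s,t)$. Every minor of a matrix $\vct{r}\vct{c}^\T$ is zero. The next lemma is one step of Gaussian elimination.

\begin{lemma}\label{lem:test}
Given $X\in\R^{m\times n}$, with $\bigO(mn)$ operations one can find either a factorization $X=\vct{r}\vct{c}^\T$ or the position of a nonzero minor of $X$.
\end{lemma}
\begin{proof}
If $X=0$, take zero vectors. Otherwise, fix an entry $x_{i,j}\ne0$ and compute the $mn$ minors at $(i,j,s,t)$ as $s$ and $t$ vary. If all of them vanish, then $X=x_{i,j}^{-1}X^{(j)}X_{(i)}$.
\end{proof}

We say that $X$ \textit{passes} the test if a factorization is found. This happens exactly when $\rank X\le1$.

\subsection{Solving for the Weight}\label{subsec:weight}
Test $\bar C(1)$. If it passes, then $1$ is admissible. If it fails, we have the position $(i,j,s,t)$ of a nonzero minor. The minor of $\bar C(\gamma)$ at this position,
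\begin{equation}\label{eq:f}
f(\gamma)=(\bar a_{i,j}+\gamma\bar b_{i,j})(\bar a_{s,t}+\gamma\bar b_{s,t})
-(\bar a_{s,j}+\gamma\bar b_{s,j})(\bar a_{i,t}+\gamma\bar b_{i,t}),
\end{equation}
is a polynomial of degree at most $2$ that vanishes at every admissible weight. Since $f(1)\ne0$, it has at most two roots. Test $\bar C(\gamma)$ at each positive root. This finds an admissible weight or shows that none exists.

The roots of $f$ cost $\bigO(1)$ operations and at most one square root. Forming $\bar A$ and $\bar B$, running at most three tests, and writing down $G(\gamma)$ cost $\bigO(mn)$ operations. The successful test supplies $\hat{\vct{r}}$ and $\hat{\vct{c}}$, unless $\bar C(\gamma)=0$, in which case they are $\vct{1}_m$ and $\vct{1}_n$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Algorithm for Strategically Equivalent Rank-1 Games}\label{sec:alg}
Algorithm~\ref{alg:main} states the whole procedure.

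\begin{algorithm}[ht]
\caption{Finding a PAT-equivalent rank-1 game}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ThreeTests}{$\tilde A,\tilde B$}
\State $\bar A\gets\delta(\tilde A)$; $\bar B\gets\delta(\tilde B)$
\State \textbf{if} $\bar A+\bar B$ passes the test \textbf{then return} $G(1)$
\State $f\gets$ the polynomial \eqref{eq:f}, at the position returned by the test
\For{each positive root $\gamma$ of $f$}
\State \textbf{if} $\bar A+\gamma\bar B$ passes the test \textbf{then return} $G(\gamma)$
\EndFor
\State \textbf{return} ``not PAT-equivalent to a rank-1 game''
\EndProcedure
\end{algorithmic}
\end{algorithm}

We now consider rational payoffs. The weight may still be irrational. For example, the game with
\[
\tilde A=\begin{bmatrix}0&0&0\\0&0&2\\0&1&0\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix}
\]
has $f(\gamma)=\pm(\gamma^2-2)$, and its only admissible weight is $\sqrt2$. If only PATs with rational parameters are allowed, one skips the irrational roots. This is correct because the formulas in Subsection~\ref{subsec:reduce} take rational parameters to a rational weight and back.

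Let $\Len$ bound the bit-lengths of the numerators and denominators of the payoffs, and let $M(\Len)$ be the cost of multiplying two $\Len$-bit integers. We use the standard fact that $\lfloor\sqrt d\rfloor$ can be computed in time $\bigO(M(\Len))$ for a nonnegative integer $d$ with $\bigO(\Len)$ bits \cite[Section~1.5]{bz}. The time bound in \cite[Theorem~13]{heyman} charges this amount for the square root and unit time for each operation.

\begin{theorem}\label{thm:time}
On a rational game, Algorithm~\ref{alg:main} can be run exactly with $\bigO(mn)$ operations and at most one integer square root, all on integers with $\bigO(\Len)$ bits. The output has entries in $\Q$ or in a single real quadratic field. The running time is thus $\bigO(mn+M(\Len))$ when operations have unit cost. Counted in bit operations, the arithmetic costs $\bigO(mn\,M(\Len))$.
\end{theorem}
\begin{proof}
Clear the denominators of $f$. Irrational numbers can occur only if $f$ is quadratic with discriminant $d>0$. In that case compute $\lfloor\sqrt d\rfloor$. If $d$ is a square, this gives the roots as fractions. Otherwise, store each number $a+b\sqrt d$ as the pair $(a,b)\in\Q^2$. Its sign is that of $a$ if $a^2>b^2d$ and that of $b$ otherwise, and if it is nonzero its inverse is $(a-b\sqrt d)/(a^2-b^2d)$. Hence each operation in $\Q(\sqrt d)$ takes $\bigO(1)$ integer additions, subtractions, multiplications, and comparisons. Every number that we compute is obtained from a bounded number of payoffs, and possibly $\sqrt d$, by a bounded number of operations. All integers involved therefore have $\bigO(\Len)$ bits, even though fractions are never reduced. The count of operations is that of Theorem~\ref{thm:main}.
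\end{proof}

An exact NE of a rank-1 game with rational payoffs, degenerate or not, can be computed in polynomial time \cite{agmss}. This solves the given game when the weight is rational. When the weight is irrational, both payoff matrices turn out to have rank at most $4$, and the small support method of Lipton, Markakis, and Mehta \cite{lmm} applies. Appendix~\ref{app:aux} has the details.

\begin{cor}\label{cor:ne}
If a rational bimatrix game is PAT-equivalent to a real rank-1 game, then one of its Nash equilibria can be computed exactly in polynomial time.
\end{cor}

\section{Conclusion}\label{sec:conclusion}
Recognizing the PATs of rank-1 games takes two observations. The identity \eqref{eq:identity} eliminates the additive terms, and one nonzero minor leaves at most two candidates for the weight.

Both observations extend to higher rank. The map $\delta$ subtracts the first row from every row and then the first column from every column, so it never increases rank. By the argument of Subsection~\ref{subsec:reduce}, the least rank of a PAT-equivalent game, which is the quantity studied in \cite{hg}, is therefore $\min_{\gamma>0}\rank\bar C(\gamma)$. If $\bar C(1)$ has rank $k\ge1$, fix a nonzero $k\times k$ minor of it. Any weight that gives a smaller rank is among the at most $k$ roots of the corresponding minor of $\bar C(\gamma)$.

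\appendix
\section{Proofs of Auxiliary Results}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:pat}]
For $\vct{p}\in\Delta_m$ and $\vct{q}\in\Delta_n$, equation \eqref{eq:pat} gives $\vct{p}^\T\tilde A\vct{q}=\alpha_1\vct{p}^\T A\vct{q}+\vct{u}^\T\vct{q}$. Since $\alpha_1>0$ and the last term does not depend on $\vct{p}$, the best responses to $\vct{q}$ are the same in both games. The argument for the other player is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ne}]
Algorithm~\ref{alg:main} finds an admissible weight $\gamma^*$. If $\gamma^*$ is rational, solve the rational rank-1 game $G(\gamma^*)$ by \cite{agmss} and apply Lemma~\ref{lem:pat}.

Otherwise, $\gamma^*$ is a quadratic irrational with a real conjugate $\gamma'\ne\gamma^*$. Each $2\times2$ minor of $\bar C(\gamma)$ is a rational polynomial that vanishes at $\gamma^*$, and hence at $\gamma'$. So $\bar C(\gamma^*)$ and $\bar C(\gamma')$ both have rank at most $1$. The matrices $\bar A$ and $\bar B$ are linear combinations of these two, so they have rank at most $2$. Since $X-\delta(X)$ always has the form $\vct{1}_m\vct{u}^\T+\vct{v}\vct{1}_n^\T$, both $\tilde A$ and $\tilde B$ have rank at most $4$.

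We finish with the small support argument of \cite{lmm}. Let $(\vct{p},\vct{q})$ be an NE. The columns of $\tilde A$ lie in a space of dimension at most $4$. By Carath\'eodory's theorem, there is $\vct{q}'\in\Delta_n$ with $\tilde A\vct{q}'=\tilde A\vct{q}$ whose support has at most $5$ elements and lies in that of $\vct{q}$. Choose $\vct{p}'$ in the same way, with $\tilde B^\T\vct{p}'=\tilde B^\T\vct{p}$. The pure best responses are unchanged and the supports have not grown, so $(\vct{p}',\vct{q}')$ is an NE.

Now enumerate the $\bigO(m^5n^5)$ pairs of a set $I$ of at most $5$ rows and a set $J$ of at most $5$ columns. For each pair, ask for $\vct{p}\in\Delta_m$ supported in $I$ and $\vct{q}\in\Delta_n$ supported in $J$ such that every row in $I$ is a best response to $\vct{q}$ and every column in $J$ is a best response to $\vct{p}$. This is a rational linear feasibility problem, so it can be solved in polynomial time. Every solution is an NE, and at least one of these problems is feasible.
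\end{proof}

\end{document}
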